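# An exact threshold for divergence decrease to ensure convergence in black-box optimization with heavy-tailed proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many black-box optimization methods repeatedly sample from a proposal distribution and refit it to the best samples. Guilmeau, Chouzenoux and Elvira proved that a quantile of the objective improves whenever the refit decreases a divergence to the reweighted proposal. This leaves open where the quantile ends up. We determine how large the decrease must be to force convergence, for Student proposals with $\nu\ge1$ degrees of freedom in dimension $d$. The answer is an explicit threshold that depends only on $d+\nu$ and on the order of the Rényi divergence. Any sequence of proposals achieving a fixed decrease above the threshold minimizes every quasi-convex objective, at a linear rate if the objective is convex and has a minimizer. For every smaller decrease, some sequence stalls on a convex objective. For fixed $\nu$, the Kullback-Leibler threshold is $d\ln d+O(d)$, whereas Gaussian proposals admit no finite threshold. We also obtain a stationarity result for non-convex objectives, and convergence guarantees for the heavy-tailed and mixture algorithms of the same authors.

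**MSC2020 Subject Classification.** 90C26, 90C56, 62B11, 52A40.

## 1 Introduction

When a function can only be evaluated, a common way to minimize it is to draw points from a proposal distribution, rank them, and move the proposal towards the best ones. The cross-entropy (CE) method [17] and CMA-ES [11] work in this way. Information-geometric optimization (IGO) [19] gives a common description of such methods.

One line of analysis shows that each iteration makes progress. Quantile improvement was proved for the IGO flow in [19] and for finite steps in [1]. Guilmeau, Chouzenoux and Elvira [10] then found a condition that does not refer to the algorithm at all. Their main result is that the quantile improves as soon as the new proposal is closer than the old one to a rank-weighted target, in Kullback-Leibler (KL) or Rényi divergence. They applied it to IGO, to mixtures and to Student proposals.

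A second line proves convergence, one algorithm at a time. Kimura and Akimoto [15] treat discrete-time Gaussian IGO on strongly convex quadratics, under an assumption on the condition numbers of the covariance matrices. Linear convergence is known for CMA-ES on ellipsoidal functions [6], and locally for step-size adaptive strategies [7]. Stationarity results exist for elitist strategies [8] and for strategies with a sufficient decrease test [5]. Other guarantees use an importance-weighted target [12], or projected stochastic gradients built from function values [22].

The authors of [10] note that these two lines had not been connected. Improvement alone is indeed not enough, since the Gaussian CE method stalls on linear functions [9]. We show that with heavy tails, the condition of [10] becomes a convergence criterion once the decrease is large enough, and we find the exact amount required. Our results are these.

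- The quantile improvement of [10] holds for every Rényi order $\alpha\in(0,\infty]$, with no assumption on ties (Proposition 1).
- For Student proposals, a decrease $\Delta$ multiplies the density by at least $e^{\Delta-\Lambda_\alpha}$ at every point below the current quantile of a quasi-convex objective. The constant $\Lambda_\alpha$ is explicit (Theorem 1).
- A fixed decrease $\Delta>\Lambda_\alpha$ forces convergence on all quasi-convex objectives, from any initial proposal. No $\Delta<\Lambda_\alpha$ does (Theorem 2, the main result).
- On locally Lipschitz objectives, a KL decrease above the threshold rules out convergence to a non-critical point (Theorem 3).
- The heavy-tailed algorithm of [10], and its mixture algorithm with Student components, converge without modification when the selected fraction $q$ is small enough (Corollary 1). For the first, the range of $q$ is sharp up to a factor $e^{O(d)}$ (Proposition 4).

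Compared with [10], the divergence condition is unchanged, and the conclusion passes from the improvement of one quantile to convergence with a rate. Compared with the convergence results above, Theorems 1–3 hold for any update rule and need neither differentiability nor any control of condition numbers. To our knowledge, no such criterion was known. The KL threshold can only be met when $q$ is exponentially small in $d\ln d$, so our results do not yield efficient algorithms in high dimension. The lower bounds show that this cost cannot be removed by a better analysis.

Section 2 fixes notation. Section 3 contains the statements and proofs, and Section 4 lists open questions.

## 2 Preliminary notions

### 2.1 Problem setting and divergence-decrease condition

Let $f:\mathbb R^d\to\mathbb R$ be measurable, with essential infimum $f_*\ge-\infty$. An algorithm produces probability densities $p_0,p_1,\dots$, and $\mathbb P_k$ denotes probability under $p_k$. As in [10], integrals are exact unless stated otherwise. Fix $q\in(0,1)$ and let
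$$Q_k=\max\{u\in\mathbb R:\ \mathbb P_k[f<u]\le q\}$$
be the largest $q$-quantile of $f$ under $p_k$.

The weight $W_k(x)$ of [19, 10] is the average of $w=\mathbf 1_{[0,q]}$ over the interval from $\mathbb P_k[f<f(x)]$ to $\mathbb P_k[f\le f(x)]$. If the interval is a point, it is the value of $w$ there. Thus, for some $c_k\in[0,1]$,
$$W_k=(1-c_k)\mathbf 1_{\{f<Q_k\}}+c_k\mathbf 1_{\{f\le Q_k\}},\qquad \int W_kp_k=q. \tag{1}$$
The target at iteration $k$ is $\pi_k=W_kp_k/q$.

The Rényi divergence is $D_\alpha(\pi,p)=\frac1{\alpha-1}\ln\int\pi^\alpha p^{1-\alpha}$. Its limit cases are $D_1=KL$ and $D_\infty(\pi,p)=\ln\operatorname{ess\,sup}_\pi(\pi/p)$. It is non-decreasing in $\alpha$, and it cannot increase when the same measurable map is applied to both distributions [21]. The condition introduced in [10] is
$$D_\alpha(\pi_k,p_{k+1})+\Delta_k\le D_\alpha(\pi_k,p_k). \tag{2}$$
By [10, Propositions 1–2 and Corollary 1], condition (2) with $\Delta_k>0$ gives $Q_{k+1}\le Q_k$ if $\alpha=1$, or if $\alpha<1$ and $W_k$ takes values in $\{0,1\}$.

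### 2.2 Student proposals

We fix $\nu\ge1$ throughout and set
$$n=d+\nu\ge2.$$
The Student density with location $\mu$ and positive definite scale matrix $\Sigma$ is
$$p(x)=c_{d,\nu}\det(\Sigma)^{-1/2}\big(1+|z(x)|^2\big)^{-n/2},\qquad z(x)=(\nu\Sigma)^{-1/2}(x-\mu).$$
The case $\nu=1$ is the Cauchy family.

We use the classical passage to $d+1$ homogeneous coordinates (see for instance [14]). Define
$$t(x)=\big(1+|z(x)|^2\big)^{-1/2},\qquad \xi(x)=t(x)\,(z(x),1).$$
The map $\xi$ is a bijection onto the open upper half of the unit sphere of $\mathbb R^{d+1}$, and the surface measure is $d\xi=t^{d+1}dz$. Hence
$$p(x)\,dx\ \propto\ \xi_{d+1}^{\,\nu-1}\,d\xi. \tag{3}$$

We call $x^*$ a *center* of a function $W\ge0$ if $W(x')\ge W(x)$ whenever $x'$ lies on the segment $[x,x^*]$. Every point of a convex set is a center of its indicator. If $f$ is quasi-convex, meaning that its sublevel sets are convex, then (1) shows that every point of $\{f<Q_k\}$ is a center of $W_k$.

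## 3 An exact divergence-based condition for convergence

Section 3.1 studies a single step. Sections 3.2 and 3.3 derive the consequences for quasi-convex and non-convex objectives. Section 3.4 applies them to the algorithms of [10].

### 3.1 Improvement with divergence-decreasing steps

#### 3.1.1 Quantile improvement for every order

We first remove the restrictions on $\alpha$ and on ties. This result holds for arbitrary proposals, and its proof applies on any search space.

**Proposition 1.** *If (2) holds for some $\alpha\in(0,\infty]$, then $\mathbb P_{k+1}[f\le Q_k]\ge qe^{\Delta_k}$. In particular, $Q_{k+1}\le Q_k$ if $\Delta_k>0$.*

*Proof.* Since $\pi_k\le p_k/q$, we have $D_\alpha(\pi_k,p_k)\le D_\infty(\pi_k,p_k)\le\ln(1/q)$. The set $\{f\le Q_k\}$ has mass one under $\pi_k$. Applying its indicator to both distributions gives $D_\alpha(\pi_k,p_{k+1})\ge-\ln\mathbb P_{k+1}[f\le Q_k]$. The first claim now follows from (2). If $\Delta_k>0$, then $\mathbb P_{k+1}[f<u]>q$ for all $u>Q_k$, so $Q_{k+1}\le Q_k$. ∎

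#### 3.1.2 The threshold

For a real random variable $Y$, write $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$ if $s\ne0$, and $\|Y\|_0=\exp\mathbb E\ln|Y|$. When $s<0$ and the expectation is infinite, $\|Y\|_s=0$. Let $B$ have density $(n-1)b^{n-2}$ on $(0,1)$. We define
$$\kappa(s)=\inf_{0<\zeta\le2}\|1-\zeta B\|_s,\qquad \Lambda_\alpha=-n\ln\kappa\big(n(\alpha-1)\big),\qquad\Lambda_\infty=0. \tag{4}$$
Taking $\zeta=1$ shows that $\kappa(s)<1$.

**Lemma 1.** *The constant $\Lambda_\alpha$ is finite if and only if $\alpha>1-1/n$, and it tends to $0$ as $\alpha\to\infty$. Moreover,*
$$n\ln n\le\Lambda_1\le n\ln(6n),\qquad \kappa(2)\ge1/n.$$

*Proof.* For $y\in(0,1)$, the event $|1-\zeta B|<y$ confines $B$ to an interval whose endpoints have ratio $(1-y)/(1+y)$. Since $\mathbb P[B\le b]=b^{n-1}$ on $[0,1]$,
$$\mathbb P\big[|1-\zeta B|<y\big]\le1-\Big(\frac{1-y}{1+y}\Big)^{n-1}\le2(n-1)y. \tag{5}$$
This bounds $\mathbb E|1-\zeta B|^s$ uniformly in $\zeta$ when $-1<s<0$. As $\kappa$ is non-decreasing, it is positive on $(-1,\infty)$. For $s\le-1$ and $\zeta=2$ the expectation is infinite, so $\kappa(s)=0$.

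For $s>0$, (5) gives $\kappa(s)\ge y\big(\frac{1-y}{1+y}\big)^{(n-1)/s}$ for every $y\in(0,1)$. Hence $\kappa(s)\to1$ as $s\to\infty$.

Next, (5) gives
$$-\mathbb E\ln|1-\zeta B|\le\int_0^1\min\{1,2(n-1)y\}\frac{dy}y=\ln\big(2e(n-1)\big)\le\ln(6n).$$
In the other direction, $\mathbb E\ln(1-B)\le\ln\mathbb E[1-B]=-\ln n$. Finally, $\mathbb E(1-\zeta B)^2\ge1-(\mathbb EB)^2/\mathbb EB^2=1/n^2$. ∎

#### 3.1.3 Pointwise improvement

Condition (2) controls an average of $p_{k+1}/p_k$. To control its value at a point, we prove a reverse Hölder inequality. It is in the spirit of the Remez-type inequalities of [3], and its case $s=2$ is an analogue of the bound on the radius of an isotropic convex body in [13]. We begin in dimension one.

For $s>-1$, let $\phi(r)=r^s/s$, or $\phi(r)=\ln r$ if $s=0$. Set
$$\psi(r)=\phi(|r|)-\phi(\kappa(s)).$$
Since $\phi$ is increasing, $\psi(r)$ has the sign of $|r|-\kappa(s)$.

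**Lemma 2.** *Let $s>-1$, $a\in\mathbb R$ and $V(v)=\sqrt{1+v^2}$. For every non-decreasing $h:\mathbb R\to[0,\infty)$,*
$$\int_{\mathbb R}\psi\Big(\frac{v-a}{V(v)}\Big)\,h(v)\,V(v)^{-n}\,dv\ge0.$$

*Proof.* Write $\kappa=\kappa(s)$. Let $r_0\in[-1,1)$ and $\zeta=1-r_0$. The variable $1-\zeta B$ has density proportional to $(1-r)^{n-2}$ on $(r_0,1)$, so the definition of $\kappa$ gives $\int_{r_0}^1\psi(r)(1-r)^{n-2}dr\ge0$. Writing $g=\int_0^\infty\mathbf 1_{\{g>\lambda\}}d\lambda$, we deduce that
$$\int_{-1}^1\psi(r)\,g(r)\,(1-r)^{n-2}dr\ge0 \tag{6}$$
for every non-decreasing $g:(-1,1)\to[0,\infty)$. Fubini's theorem applies because $g$ is bounded on $[-\kappa,\kappa]$, where $\psi$ is integrable, and $\psi\ge0$ elsewhere.

Let $R(v)=(v-a)/V(v)$. The integrand of the lemma is non-negative where $|R|\ge1$. It therefore suffices to integrate over the interval
$$I=\{|R|<1\}=\{v:\ 2av>a^2-1\}.$$
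On $I$ we have $R'=(1+av)/V^3>0$, and $|R|\to1$ at both ends. So $R$ is an increasing bijection from $I$ onto $(-1,1)$. With $r=R(v)$, direct computation gives
$$\frac{1+av}{V}=\sqrt{1+a^2-r^2},\qquad\frac1V=\frac{1-r}{V-v+a}.$$
Consequently $hV^{-n}dv=\omega(r)\,g(r)\,(1-r)^{n-2}dr$, where
$$\omega(r)=(1+a^2-r^2)^{-1/2},\qquad g(r)=\frac{h(v)}{(V(v)-v+a)^{n-2}}.$$
The function $V(v)-v+a$ is positive and decreasing on $I$, so $g$ is non-decreasing. The function $\omega$ increases with $|r|$, so $\psi(r)\omega(r)\ge\psi(r)\omega(\kappa)$ on $(-1,1)$. The result follows from (6). ∎

**Lemma 3.** *Let $p$ be a Student density. Let $W\ge0$ be bounded and measurable, with $\int Wp>0$ and with center $x^*$. If $X$ has density proportional to $Wp$, then for every linear form $\ell$ on $\mathbb R^{d+1}$ and every $s>-1$,*
$$\|\ell(\xi(X))\|_s\ge\kappa(s)\,|\ell(\xi(x^*))|.$$

*Proof.* Let $\xi^*=\xi(x^*)$. We may assume that $\ell(\xi^*)=1$, and we must show that $\mathbb E\,\psi(\ell(\xi(X)))\ge0$. This expectation is finite, because $\xi(X)$ has a bounded density on the sphere by (3).

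We use polar coordinates around $\xi^*$:
$$\xi=\frac{v\xi^*+e}{V(v)},\qquad v\in\mathbb R,\quad e\perp\xi^*,\quad|e|=1,\qquad d\xi=V(v)^{-(d+1)}dv\,de.$$
By (3), the density of $(v,e)$ is proportional to $h_e(v)V(v)^{-n}$. Here $h_e(v)=0$ if $v\xi^*_{d+1}+e_{d+1}\le0$. Otherwise
$$h_e(v)=W(x_e(v))\,\big(v\xi^*_{d+1}+e_{d+1}\big)^{\nu-1},$$
where $x_e(v)\in\mathbb R^d$ is the point with coordinates $(v,e)$.

Increasing $v$ adds a positive multiple of $(z(x^*),1)$ to $v\xi^*+e$, which moves $x_e(v)$ along the segment towards $x^*$. Since $x^*$ is a center, $\xi^*_{d+1}>0$ and $\nu\ge1$, the function $h_e$ is non-decreasing. Also $\ell(\xi)=(v+\ell(e))/V(v)$. We apply Lemma 2 with $a=-\ell(e)$ and integrate over $e$. ∎

**Theorem 1.** *Let $p$ and $p'$ be Student densities. Let $W$ and $x^*$ be as in Lemma 3, and let $\pi\propto Wp$. For every $\alpha\in(1-1/n,\infty]$,*
$$\ln\frac{p'(x^*)}{p(x^*)}\ \ge\ D_\alpha(\pi,p)-D_\alpha(\pi,p')-\Lambda_\alpha.$$

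*Proof.* Suppose first that $\alpha<\infty$, and let $X$ have density proportional to $W^\alpha p$. The definition of $D_\alpha$ gives, including when $\alpha=1$,
$$D_\alpha(\pi,p)-D_\alpha(\pi,p')=\ln\Big\|\frac{p'(X)}{p(X)}\Big\|_{1-\alpha}. \tag{7}$$

Use the coordinates $z$ and $\xi$ attached to $p$. The function $p'(x)^{-2/n}$ is a positive definite quadratic form in $(z(x),1)$. Hence $p'(x)/p(x)=|\xi(x)|_*^{-n}$ for the norm $|\cdot|_*$ of some inner product $\langle\cdot,\cdot\rangle_*$ on $\mathbb R^{d+1}$. Let $\xi^*=\xi(x^*)$ and $\ell=\langle\cdot,\xi^*\rangle_*/|\xi^*|_*^2$. Then $\ell(\xi^*)=1$, and the Cauchy-Schwarz inequality gives
$$\frac{p'(x)}{p(x)}\le\frac{p'(x^*)}{p(x^*)}\,|\ell(\xi(x))|^{-n}.$$
The right-hand side of (7) is therefore at most
$$\ln\frac{p'(x^*)}{p(x^*)}-n\ln\|\ell(\xi(X))\|_{n(\alpha-1)}.$$
Since $x^*$ is a center of $W^\alpha$, Lemma 3 bounds the second term by $\Lambda_\alpha$. The case $\alpha=\infty$ follows by letting $\alpha\to\infty$ and using Lemma 1. ∎

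**Remark 1.** Theorem 1 is not limited to truncation weights. For any non-increasing $w\ge0$, the weight of [19, 10] is a non-increasing function of $f$. Every minimizer of a quasi-convex $f$ is then a center.

### 3.2 Convergence on quasi-convex objectives

#### 3.2.1 Main result

**Theorem 2.** *Let $\alpha\in(0,\infty]$. In (i) and (ii), assume that $\Lambda_\alpha<\infty$ and that $(p_k)$ is any sequence of Student densities satisfying (2) with $\Delta_k>0$ for all $k$. Set $\Gamma_k=\sum_{j<k}(\Delta_j-\Lambda_\alpha)$.*

*(i) If $f$ is quasi-convex, then*
$$\mathbb P_0[f<Q_k]\le q\,e^{-\Gamma_k}.$$
*In particular, $Q_k\to f_*$ whenever $\sup_k\Gamma_k=\infty$.*

*(ii) If $f$ is convex with a minimizer $x^*$, and $r_0^2=(x^*-\mu_0)^\top\Sigma_0^{-1}(x^*-\mu_0)$, then*
$$Q_k-f_*\le\big(1+r_0^2/\nu\big)^{n/(2d)}\,e^{-\Gamma_k/d}\,(Q_0-f_*).$$

*(iii) Conversely, let $0<\Delta<\Lambda_\alpha\le\infty$. For every small enough $q$, there are a convex Lipschitz function $f$ with a minimizer, and Student densities satisfying (2) with $\Delta_k=\Delta$ for all $k$, such that $\lim_kQ_k>f_*$.*

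*Proof.* (i) By Proposition 1, the sequence $(Q_k)$ is non-increasing. A point of $\{f<Q_k\}$ is thus a center of $W_j$ for all $j\le k$. Theorem 1 gives $p_k\ge e^{\Gamma_k}p_0$ on $\{f<Q_k\}$, and this set has mass at most $q$ under $p_k$. This proves the bound. If $\sup_k\Gamma_k=\infty$, then $\{f<\lim_kQ_k\}$ is a null set, so $\lim_kQ_k=f_*$.

(ii) We may assume that $Q_k>f_*$. Let $\lambda=(Q_k-f_*)/(Q_0-f_*)\in(0,1]$. By convexity, the map $x\mapsto x_\lambda=x^*+\lambda(x-x^*)$ sends $\{f<Q_0\}$ into $\{f<Q_k\}$. In the coordinates of $p_0$,
$$1+|z(x_\lambda)|^2\le\big(1+|z(x)|^2\big)\big(1+|z(x^*)|^2\big),$$
so $p_0(x_\lambda)\ge(1+r_0^2/\nu)^{-n/2}p_0(x)$. The level sets of a convex function above its minimum are null, which gives $\mathbb P_0[f<Q_0]=q$. Hence
$$\mathbb P_0[f<Q_k]\ge\lambda^d\,(1+r_0^2/\nu)^{-n/2}\,q,$$
and (i) gives the claim.

(iii) We first describe a family of self-similar runs. Write $x=(x_1,x_\perp)$ and let $e_1$ be the first basis vector. For $\rho,\delta>0$ and $\bar x=\bar x_1e_1$ with $\bar x_1>1$, define
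$$K_{\rho,\delta}=\{x_1\ge1,\ |x_\perp|\le\rho+\delta x_1\},\qquad f(x)=\max\Big\{\frac{\bar x_1-x_1}{\bar x_1-1},\ \frac{|x_\perp|-\delta(x_1-\bar x_1)}{\rho+\delta\bar x_1},\ -1\Big\}. \tag{8}$$
The function $f$ is convex and Lipschitz, and it attains its minimum $-1$ far along the first axis. For $u>0$, we have $\{f\le u\}=\bar x+u(K_{\rho,\delta}-\bar x)$.

Let $H$ be the homothety with center $\bar x$ and ratio $\sigma\in(0,1)$. Take a Student density $p_0$, set $q=\mathbb P_0[K_{\rho,\delta}]$, and let $p_k$ be the image of $p_0$ under $H^k$. Then $Q_k=\sigma^k\to0>f_*$. Moreover $\pi_k$ is the image of $\pi_0$ under $H^k$, so the divergence decreases by the same amount at every step.

It remains to make this amount at least $\Delta$. Note that $\alpha<\infty$, since $\Lambda_\infty=0$. By (4), there is $\zeta\in(0,2]$ with $-n\ln\|1-\zeta B\|_{n(\alpha-1)}>\Delta$. For $0<\varepsilon<\min\{\zeta,1/2\}$, choose
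$$\rho=\varepsilon,\quad\delta=\varepsilon^2,\quad\sigma=1-\varepsilon,\quad\bar x_1=\zeta/\varepsilon,\quad\mu_0=0,\quad\Sigma_0=\varepsilon^2I/\nu.$$
Then $\mu_1=\zeta e_1$ and
$$\frac{p_1(x)}{p_0(x)}=\sigma^\nu\Big(\frac{\varepsilon^2+|x|^2}{\sigma^2\varepsilon^2+|x-\zeta e_1|^2}\Big)^{n/2}.$$
On $K_{\rho,\delta}$ we have $|x-\zeta e_1|\le3|x|$, so this ratio is at least $2^{-\nu}3^{-n}$.

Parametrize $K_{\rho,\delta}$ by $x_1\ge1$ and $x_\perp=\varepsilon(1+\varepsilon x_1)y$ with $|y|\le1$. The density of $\pi_0$ in the variables $(x_1,y)$ is proportional to
$$(1+\varepsilon x_1)^{d-1}(\varepsilon^2+|x|^2)^{-n/2}.$$
This is bounded by the integrable function $2^{d-1}x_1^{-1-\nu}$, and it tends to $x_1^{-n}$ as $\varepsilon\to0$. Under the limit law, $1/x_1$ is distributed as $B$. The ratio $p_1/p_0$ tends pointwise to $|1-\zeta/x_1|^{-n}$.

We pass to the limit in (7), by dominated convergence if $\alpha>1$ and by Fatou's lemma if $\alpha\le1$. Both apply thanks to the lower bound on $p_1/p_0$. We obtain
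$$\liminf_{\varepsilon\to0}\big(D_\alpha(\pi_0,p_0)-D_\alpha(\pi_0,p_1)\big)\ge-n\ln\|1-\zeta B\|_{n(\alpha-1)}>\Delta.$$
Finally, $q$ is a positive continuous function of $\varepsilon$ that tends to $0$ with $\varepsilon$. Every small enough $q$ is therefore obtained. ∎

#### 3.2.2 Discussion

Theorem 2 identifies $\Lambda_\alpha$ as the exact threshold for all $d\ge1$, $\nu\ge1$ and $\alpha\in(0,\infty]$. It also shows that the constant of Theorem 1 is optimal, since a smaller one would contradict (iii). For Cauchy proposals on the line, (4) gives $\Lambda_1=2(1+y)\approx2.557$, where $\ln y+y+1=0$.

The order of the divergence, which plays no role in Proposition 1, matters for convergence. When $\alpha\le1-1/n$, no fixed decrease is sufficient. At the other end, any fixed $\Delta>0$ is sufficient once $\alpha$ is large enough.

**Remark 2.** Gaussian proposals admit no finite KL threshold, as the example of [9] shows. Run the Gaussian CE method, which matches the mean and covariance of $\pi_k$, on $f(x)=x_1$ from $\mathcal N(0,I)$. At each step, the standard deviation $\sigma_k$ of $x_1$ is multiplied by a fixed factor smaller than one, and the mean moves by a fixed multiple of $\sigma_k$. Hence $Q_k$ has a finite limit, and the run is the same on $\max\{x_1,-c\}$ for large $c$.

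A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ [18, Lemma 5.5], so its entropy is at least $\ln\sigma$. It follows that $KL(\pi_k,p_{k+1})\le\frac12\ln(2\pi e)<3/2$. This run thus stalls with a decrease of at least $\ln(1/q)-3/2$ per step, which is arbitrarily large for small $q$.

### 3.3 A result for non-convex objectives

#### 3.3.1 Main result

Let $f$ be locally Lipschitz. A point $\bar x$ is *critical* in the sense of Clarke [4] if, for every direction $v$,
$$\limsup_{x\to\bar x,\ \lambda\downarrow0}\frac{f(x+\lambda v)-f(x)}\lambda\ge0.$$
Near a non-critical point, a localized version of $W_k$ has a whole ball of centers, so Theorem 1 still applies.

**Theorem 3.** *Let $f$ be locally Lipschitz. Let $(p_k)$ be Student densities, with parameters $(\mu_k,\Sigma_k)$, that satisfy (2) with $\alpha=1$ and $\Delta_k\ge\Delta>\Lambda_1$.*

*(i) If $\Sigma_k\to0$ and $(\mu_k)$ is bounded, then some accumulation point of $(\mu_k)$ is critical.*

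*(ii) Suppose that the sublevel sets of $f$ are bounded, and that each level set meets each line in a set of zero length. Then $\Sigma_k\to0$, the sequence $(\mu_k)$ is bounded, and $Q_k$ and $f(\mu_k)$ converge to the same critical value of $f$.*

*Proof.* (i) Suppose that no accumulation point is critical, and let $\eta=(\Delta-\Lambda_1)/2$.

Fix an accumulation point $\bar x$. There is a unit vector $v$ for which the limit superior above is negative. By Lipschitz continuity, $f(x+\lambda v')\le f(x)$ for all $x$ near $\bar x$, all $v'$ near $v$ and all small $\lambda>0$. Choose $r>0$ small, and then $\rho>0$ small compared with $r$. Let $U$ and $U'$ be the balls of radius $\rho$ centered at $\bar x$ and $\bar x+rv$. Then $f$ is non-increasing along every segment from $U$ to $U'$.

For $y\in U'$, let $C_y$ be the convex hull of $U\cup\{y\}$. The point $y$ is a center of $W_k\mathbf 1_{C_y}$. Let $\beta$ be the mass of the complement of $C_y$ under $\pi_k$. Jensen's inequality and $\pi_k\le p_k/q$ give
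$$\int_{\mathbb R^d\setminus C_y}\pi_k\ln\frac{p_{k+1}}{p_k}\le\beta\ln\frac1{q\beta},\qquad\beta\le\frac{\mathbb P_k[\mathbb R^d\setminus U]}q.$$
If $|\mu_k-\bar x|\le\rho/2$ and $k$ is large, then $\beta$ is small uniformly in $y$, because $\Sigma_k\to0$. The integral over all of $\mathbb R^d$ is at least $\Delta$. So the mean of $\ln(p_{k+1}/p_k)$ under $\pi_k$ conditioned on $C_y$ is at least $\Lambda_1+\eta$. Theorem 1 with $W=W_k\mathbf 1_{C_y}$ yields
$$p_{k+1}\ge e^\eta p_k\ \text{ on }U'\qquad\text{for all large $k$ with }|\mu_k-\bar x|\le\rho/2. \tag{9}$$

Next, $\mu_{k+1}-\mu_k\to0$. Otherwise, along a subsequence, a ball of fixed radius around $\mu_k$ would have mass tending to $1$ under $\pi_k$ and to $0$ under $p_{k+1}$. This would contradict $KL(\pi_k,p_{k+1})\le\ln(1/q)$.

Cover the compact set of accumulation points by finitely many open balls with centers $\bar x_i$ and radii $\rho_i/4$, and let $U_i'$ be the associated balls in (9). Fix an integer $m$. For all large $k$, the points $\mu_k,\dots,\mu_{k+m-1}$ lie within $\rho_i/2$ of a single $\bar x_i$. Then $\inf_{U_i'}p_{k+m}\ge e^{m\eta}\inf_{U_i'}p_k$.

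For a Student density $p$, the function $p^{-2/n}$ is a polynomial of degree two. The supremum norms over the balls $U_i'$ are equivalent on the space of such polynomials. Hence there is a constant $c$, independent of $p$, with $\inf_{U_i'}p\le c\inf_{U_j'}p$ for all $i,j$. Choosing $m$ with $e^{m\eta}\ge2c^2$, we get
$$\inf_{U_1'}p_{k+m}\ge2\inf_{U_1'}p_k\qquad\text{for all large }k.$$
This is impossible for positive probability densities.

(ii) By Proposition 1, $Q_k$ decreases to a limit $Q_\infty\ge\min f$. The compact sets $S_k=\{Q_\infty\le f\le Q_k\}$ decrease to $S=\{f=Q_\infty\}$. Level sets are null by Fubini's theorem, so $\mathbb P_{k+1}[f\le Q_{k+1}]=q$, and Proposition 1 gives
$$\mathbb P_{k+1}[S_k]\ge q(e^\Delta-1). \tag{10}$$

Let $a_k$ be the supremum over all lines of the length of their intersection with $S_k$. We claim that $a_k\to0$. Otherwise there are $a>0$, points $x_k\in S_k$ and unit vectors $v_k$ such that the uniformly bounded sets $T_k=\{\lambda:x_k+\lambda v_k\in S_k\}$ have length at least $a$. Pass to a subsequence with $x_k\to x$ and $v_k\to v$. Then $\limsup_kT_k$ has length at least $a$ and is contained in $\{\lambda:x+\lambda v\in S\}$, against the assumption.

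Let $\sigma_k^2$ be the largest eigenvalue of $\Sigma_k$, and work in an eigenbasis of $\Sigma_k$ centered at $\mu_k$. Given the other coordinates, the leading coordinate $y$ has density proportional to $(b+y^2/(\nu\sigma_k^2))^{-n/2}$ for some $b\ge1$. This density is at most $c'/\sigma_k$, with $c'$ depending only on $d$ and $\nu$. Hence $\mathbb P_{k+1}[S_k]\le c'a_k/\sigma_{k+1}$, and (10) forces $\sigma_k\to0$.

Using (10) again, the distance from $\mu_{k+1}$ to $S_k$ tends to $0$. So $(\mu_k)$ is bounded and all its accumulation points lie in $S$. One of them is critical by (i). ∎

#### 3.3.2 Discussion

Part (ii) covers every real-analytic function with bounded sublevel sets. The threshold in part (i) is exact, since the runs of Theorem 2(iii) collapse onto the non-critical point $\bar x$. Theorem 3 does not assert that a decrease above $\Lambda_1$ is always available. We prove next that it is available, for small $q$, on quasi-convex objectives without plateaus.

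### 3.4 Analyzing heavy-tailed and mixture-based algorithms

#### 3.4.1 Considered algorithms

Given a Student density $p$ and a target $\pi$, the *heavy-tail step* returns the Student density $p'$ with parameters
$$\mu'=\frac{\mathbb E_\pi[t(X)^2X]}{\mathbb E_\pi[t(X)^2]},\qquad\Sigma'=\frac{\mathbb E_\pi[t(X)^2(X-\mu')(X-\mu')^\top]}{\mathbb E_\pi[t(X)^2]}, \tag{11}$$
where $t$ is attached to $p$. This is the Student fitting iteration of [14]. Applying it to $(p_k,\pi_k)$ at every iteration is Algorithm 4 of [10].

Algorithm 3 of [10] uses mixtures $p_k=\sum_j\lambda_k^{(j)}p_k^{(j)}$, and we take Student components. When $\pi_k$ is $p_k$ conditioned on a set $K$ of mass $q$, its update reads as follows. The new weight is $\lambda_{k+1}^{(j)}=\lambda_k^{(j)}q_j/q$, where $q_j=\int_Kp_k^{(j)}$. The new component minimizes $KL(p_k^{(j)}\mathbf 1_K/q_j,\cdot)$. With one component, this is the Student CE method. We only use that each new component fits at least as well as the one given by (11).

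#### 3.4.2 Main result

We rely on the solution of the slicing problem by Klartag and Lehec [16], in its equivalent form for densities [2]. It provides an absolute constant $L$ such that every log-concave probability density $g$ on $\mathbb R^{d+1}$ satisfies
$$\sup g\cdot\det(\operatorname{Cov}g)^{1/2}\le L^{d+1}. \tag{12}$$

**Proposition 2.** *There is an absolute constant $C\ge1$ such that the following holds with $A=\frac n2\ln(C\nu n)$. Let $p$ be a Student density, $K$ a convex set of mass $q_K>0$, and $\pi=p\mathbf 1_K/q_K$. Then the heavy-tail step satisfies $p'\ge e^{-A}p/q_K$ on $K$.*

*Proof.* Let $X\sim\pi$, $M=\mathbb E[\xi(X)\xi(X)^\top]$ and $\tau=M_{d+1,d+1}=\mathbb E[t(X)^2]$. Let $b$ and $S$ be the mean and covariance of $z(X)$ under the weights $t(X)^2/\tau$. Then
$$M=\tau\begin{pmatrix}S+bb^\top&b\\b^\top&1\end{pmatrix},\qquad\det M=\tau^{d+1}\det S,\qquad\xi^\top M^{-1}\xi=\frac{t^2}\tau\big(1+(z-b)^\top S^{-1}(z-b)\big).$$
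By (11), $z(\mu')=b$ and $\Sigma'=\nu\Sigma^{1/2}S\Sigma^{1/2}$. Since $\nu\ge1$,
$$\frac{p'}p=\det(\nu S)^{-1/2}\Big[t^2\Big(1+\frac{(z-b)^\top S^{-1}(z-b)}\nu\Big)\Big]^{-n/2}\ge\frac{(\xi^\top M^{-1}\xi)^{-n/2}}{(\nu^d\,\tau^{\nu-1}\det M)^{1/2}}. \tag{13}$$

We first bound the numerator. For $x\in K$, Lemma 3 and $\kappa(2)\ge1/n$ give $\ell(\xi(x))^2\le n^2\,\mathbb E[\ell(\xi(X))^2]$ for every linear form $\ell$. Equivalently,
$$\xi(x)^\top M^{-1}\xi(x)\le n^2. \tag{14}$$

For the denominator, let $T$ have density $nr^{n-1}$ on $(0,1)$, independently of $X$, and set $Y=T\xi(X)$. By (3), $Y$ has density $g(y)=y_{d+1}^{\nu-1}/(q_KZ)$ on the intersection of the unit ball with the convex cone generated by $\xi(K)$, where
$$Z=\int_{|y|\le1,\ y_{d+1}>0}y_{d+1}^{\nu-1}\,dy=\frac{\pi^{d/2}\,\Gamma(\nu/2)}{2\,\Gamma(1+n/2)}.$$
This density is log-concave. Some $x\in K$ has $t(x)^2\ge\tau$, so $\sup g\ge\tau^{(\nu-1)/2}/(q_KZ)$.

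Let $M'=\mathbb E[YY^\top]=\frac n{n+2}M\succeq M/2$. By independence, every linear form satisfies
$$(\mathbb E\,\ell(Y))^2\le\frac{(\mathbb ET)^2}{\mathbb ET^2}\,\mathbb E[\ell(Y)^2]=\Big(1-\frac1{(n+1)^2}\Big)\mathbb E[\ell(Y)^2].$$
Therefore
$$\det\operatorname{Cov}Y=\det(M')\big(1-\mathbb E[Y]^\top M'^{-1}\mathbb E[Y]\big)\ge\frac{\det(M/2)}{(n+1)^2}.$$
We insert these bounds in (12), and use $\Gamma(\nu/2)\le2\nu^{\nu/2}$ and $\Gamma(1+n/2)\ge(n/2e)^{n/2}$. For an absolute constant $C$, this gives
$$(\tau^{\nu-1}\det M)^{1/2}\le q_KZ\,(n+1)(\sqrt2L)^{d+1}\le q_K\,\nu^{\nu/2}(C/n)^{n/2}. \tag{15}$$
Combining (13), (14) and (15) yields $p'/p\ge(C\nu n)^{-n/2}/q_K$ on $K$. ∎

In the next two statements, $f$ is quasi-convex and its level sets above $f_*$ are null. Every convex function qualifies. A run is stopped if it reaches $Q_k=f_*$. Until then, $\pi_k$ is $p_k$ conditioned on the convex set $K_k=\{f\le Q_k\}$, which has mass $q$.

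**Corollary 1.** *The following holds for every initial proposal.*

*(i) Suppose that $\Delta=\ln(1/q)-A>0$. Then Algorithm 4 of [10] satisfies the conclusions of Theorem 2(i)–(ii) with $\Gamma_k=k\Delta$.*

*(ii) Suppose that $\Delta=\ln(1/q)-A-\Lambda_1>0$. Then Algorithm 3 of [10], with any number of Student components, satisfies $Q_{k+1}\le Q_k$ and $\mathbb P_0[f<Q_k]\le qe^{-k\Delta}$.*

*Proof.* (i) Proposition 2 gives $p_{k+1}\ge e^\Delta p_k$ on $K_k$. This is (2) with $\alpha=\infty$, and $\Lambda_\infty=0$.

(ii) By Proposition 2, component $j$ decreases the KL divergence to its target $p_k^{(j)}\mathbf 1_{K_k}/q_j$ by at least $\ln(1/q_j)-A$. Theorem 1 then gives $p_{k+1}^{(j)}\ge e^{-A-\Lambda_1}p_k^{(j)}/q_j$ on $K_k$. Multiplying by $\lambda_{k+1}^{(j)}=\lambda_k^{(j)}q_j/q$ and summing over $j$, we get $p_{k+1}\ge e^\Delta p_k$ on $K_k$. Hence $Q_{k+1}\le Q_k$ by Proposition 1, and $p_k\ge e^{k\Delta}p_0$ on $K_k$. Integrating over $K_k$ gives the claim. ∎

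#### 3.4.3 Finite sample regime

The heavy-tail step keeps its guarantee when it is computed from samples. Draw $N$ independent points from $p_k$, keep the $m=\lceil2qN\rceil$ best, and apply (11) to their empirical distribution.

**Proposition 3.** *Suppose that $\Delta=\ln\frac1{4q}-A-n\ln2>0$. Let $\delta\in(0,1)$ and $N\ge8n^2\ln(4n/\delta)/q$. With probability at least $1-\delta$, the sampled step satisfies (2) with $\alpha=\infty$ and $\Delta_k=\Delta$.*

*Proof.* Let $u$ be the $(m+1)$-th smallest value and $K=\{f<u\}$. The numbers of samples below the $q$-quantile and the $4q$-quantile are binomial, and $2qN\le m\le3qN$. Chernoff's bounds therefore give $u\ge Q_k$ and $q_K\le4q$, except with probability $2e^{-qN/8}$.

Given such a value $u$, the retained points are independent with law $p_k$ conditioned on $K$. Define $M$ as in Proposition 2, and let $\widehat M$ be its empirical version. The matrices $M^{-1/2}\xi\xi^\top M^{-1/2}$ are positive semidefinite with mean $I$, and their norm is at most $n^2$ by (14). For $m$ such independent matrices, the matrix Chernoff inequality [20, Theorem 1.1] places the spectrum of the average in $[1/2,2]$, except with probability $2(d+1)e^{-m/(8n^2)}$. The two failure probabilities sum to at most $\delta$.

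Inequality (13) is algebraic, so it holds with $\widehat M$ in place of $M$. When $M/2\preceq\widehat M\preceq2M$, this costs at most a factor $2^n$ on its right-hand side. Thus $p_{k+1}\ge2^{-n}e^{-A}p_k/(4q)=e^\Delta p_k$ on $K\supseteq\{f<Q_k\}$. ∎

Using $\delta/(k+2)^2$ in place of $\delta$ at iteration $k$, the conclusions of Theorem 2(i)–(ii) hold for the whole run with probability at least $1-\delta$.

#### 3.4.4 Discussion

For fixed $\nu$, Corollary 1(i) covers all $q$ below a bound of the form $d^{-d/2}e^{-O(d)}$. This range cannot be enlarged by more than a factor $e^{O(d)}$.

**Proposition 4.** *Fix $\nu\ge1$. For every large enough $d$, there are $q\le(65/d)^{d/2}$, a convex function with a minimizer, and an initial proposal for which Algorithm 4 of [10] has $\lim_kQ_k>f_*$.*

*Proof.* Take $\mu_0=0$ and $\Sigma_0=I/\nu$, and let the target be $p_0$ conditioned on the set $K_{\rho,\delta}$ of (8). Step (11) returns the mean and covariance of the density proportional to $(1+|x|^2)^{-(n+2)/2}$ on $K_{\rho,\delta}$. By symmetry, $\mu_1=be_1$ with $b>1$, and $\Sigma_1=\operatorname{diag}(c_1,c_\perp,\dots,c_\perp)$. By dominated convergence, these quantities are continuous in $\rho>0$ and $\delta\ge0$.

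Let first $\delta=0$ and $\rho\le1/2$, with $d$ large. Given $x_\perp$, the logarithmic derivative of the density of $x_1$ is at most $-(n+2)/(3x_1)$. So $x_1$ is stochastically dominated by the law with density proportional to $x_1^{-(n+2)/3}$ on $[1,\infty)$, and
$$c_1\le\mathbb E(x_1-1)^2\le\frac{18}{(n-4)(n-7)}<\frac{20}{d^2}.$$
Given $x_1$, the density of $r=|x_\perp|$ is proportional to $r^{d-2}(1+x_1^2+r^2)^{-(n+2)/2}$, which is increasing on $[0,1/2]$. Hence $c_\perp\ge\rho^2/(3d)$, and $c_\perp>c_1$ at $\rho_1=8/\sqrt d$. As $\rho\to0$, $c_\perp$ tends to $0$ while $c_1$ has a positive limit. So $c_\perp<c_1$ at some $\rho_0\in(0,\rho_1)$.

These strict inequalities persist for small $\delta>0$, and so does $\mathbb P_0[K_{\rho_1,\delta}]<\mathbb P_0[|x_\perp|\le\rho_1]$. The intermediate value theorem gives $\rho\in(\rho_0,\rho_1)$ with $c_1=c_\perp<20/d^2$. Then $p_1$ is the image of $p_0$ under the homothety with ratio $\sigma=\sqrt{\nu c_1}<1$ and center $\bar x=be_1/(1-\sigma)$.

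Take $f$ as in (8) and $q=\mathbb P_0[K_{\rho,\delta}]$. Step (11) commutes with homotheties, so the algorithm follows the self-similar run described after (8), and $Q_k\to0>f_*$. Bounding the Student density of $x_\perp$ by its value at the origin gives
$$q\le\frac{\Gamma((n-1)/2)}{\Gamma(\nu/2)\,\Gamma((d+1)/2)}\,\rho_1^{d-1}\le(65/d)^{d/2}$$
for large $d$, since the prefactor grows at most polynomially in $d$. ∎

## 4 Conclusion and perspectives

With Student proposals, the divergence-decrease condition of [10] guarantees convergence as well as improvement. A fixed decrease above $\Lambda_\alpha$ forces the quantile to the optimal value on every quasi-convex objective, whatever the update rule, and no decrease below $\Lambda_\alpha$ does. Gaussian proposals have no such KL threshold. For the heavy-tailed algorithm of [10], the guarantee on all convex objectives extends to selected fractions of size $d^{-d/2}e^{O(d)}$ and no further.

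Several questions remain open. We do not treat the boundary case $\Delta=\Lambda_\alpha$, nor $\nu<1$, where the monotonicity used in Lemma 3 fails. It would be useful to know whether smoothness of the objective lowers the threshold, and whether another family of proposals has a KL threshold of smaller order than $d\ln d$.
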